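\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Bits versus Samples for Learning from Noisy Finite-Alphabet Labels with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder observes $n$ labels and sends $B$ bits to a decoder that holds the corresponding features. This paper gives a converse for this setting that is not tied to a particular learning task. We assume that the label alphabet is finite, that the conditional label probabilities are bounded away from zero, and that the two marginal laws are known. For every code with output in the unit ball of a Hilbert space, we construct a statistic of $O(B)$ uncompressed samples whose root mean squared error exceeds that of the code by at most $2^{-B}$, for all such sources and all targets at once. The constant does not depend on $n$, on the feature space or on the hypothesis class. Under the same assumptions, $O(B)$ samples are less noisy than any $B$-bit code up to an exponentially small term, and the bit complexity of every test is within a constant factor of its sample complexity. For uniform binary labels at a fixed rate, we find the exact constant in the limit of weak dependence. Examples show that the comparison fails with feedback, with noiseless labels, and with unquantized Gaussian responses.
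\end{abstract}

\begin{IEEEkeywords}
Source coding, side information, statistical learning, sample complexity, less noisy channels
\end{IEEEkeywords}

\section{Introduction}

Goal-oriented communication rests on the expectation that a code designed for a learning task can be much more economical than a transmission of the data. A basic setting in which to examine this expectation is due to Raginsky~\cite{raginsky}. An encoder observes labels $X_1,\dots,X_n$ and sends $B$ bits to a learner that holds the features $Y_1,\dots,Y_n$. The simplest code transmits the first few labels and discards the others. A block code can instead combine arbitrarily many labels in each bit, in a way suited to the task. How much can it gain?

Raginsky gave an achievable generalization error for general hypothesis classes. Wei, Mary and Dupraz~\cite{wei} improved on it for polynomial regression, and asked for a converse and for an extension to more complex tasks. Related questions for testing and parameter estimation go back to~\cite{ac,zb}, see the survey~\cite{ha}. Tight results with unlimited samples are known for estimating a correlation~\cite{hs,hlps}, for testing a correlation vector~\cite{st} and for estimating a density at a point~\cite{liu}. Sparse covariance estimation is studied in~\cite{tan}, and a one-way lower bound for independence testing on large alphabets is given in~\cite{amn}. Each of these converses is proved for a specific task.

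This paper compares the code directly with uncompressed data. We consider a finite label alphabet, conditional label probabilities bounded away from zero, and known marginals. We show that any $B$-bit code with bounded output can then be replaced by a statistic of $O(B)$ labeled samples, with essentially the same mean and no larger variance. One statistic works for all such sources. Lower bounds on the sample complexity of tests, and of estimation in a Hilbert norm, therefore become lower bounds on communication. For these tasks, sending raw labels is optimal up to constant factors. To our knowledge, no such reduction was known. It applies in particular to composite problems that are beyond the reach of any converse valid for interactive protocols, such as that of~\cite{hlps}. For instance, estimating the Bayes error to a small constant accuracy with $2K$ feature values requires $K^{0.99}$ bits for large $K$, although $O(\log K)$ bits suffice with feedback.

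A second question is the value of the constant. For uniform binary labels at rate $R$, we show that the number of samples needed to match all codes is $(1-2\Delta(R))^2n$ in the limit of weak dependence, where $\Delta$ is the Hamming distortion-rate function. An ordinary reconstruction code attains this value. Our results cover the regression model of~\cite{wei} when the regression function is bounded and the responses pass through a fixed finite quantizer before encoding. They do not cover its unquantized version, for which we show that the comparison is false.

The proof uses three known ideas. Bounding the Fourier levels of a short message by hypercontractivity is the method of~\cite{gkkrw}. Passing from independent to dependent sources through common randomness is used in~\cite[Sec.~8]{hlps}. Estimating a functional through an unbiased estimate of an approximating polynomial goes back at least to~\cite{lns}. The new step is to take the expected output of the code itself as the functional. We bound all of its derivatives at the unknown source, in the norm that governs the variance of a U-statistic.

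Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} proves the comparison at finite blocklength and derives rate-loss bounds from it. Section~\ref{sec:rate} treats fixed rates. Section~\ref{sec:examples} gives applications and counterexamples.

\section{Problem statement}
\label{sec:problem}

\subsection{Notation}
Sequences of length $n$ are written in bold, and $[n]=\{1,\dots,n\}$. Unless stated otherwise, logarithms and information are in base $2$, and $h$ is the binary entropy function. We denote by $\HH$ a separable real Hilbert space. For an $\HH$-valued function $T$ of independent samples from a law $P$, we write $\|T\|_P=(\E_P\|T\|^2)^{1/2}$ and $\Var_PT=\|T-\E_PT\|_P^2$.

A square-integrable function on a product probability space has an orthogonal decomposition $g=\sum_Sg_S$, where $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them~\cite[Ch.~8]{odonnell}. The operator $\Sym$ averages a function over all permutations of its arguments. For a symmetric function $g$ of $k\le m$ arguments, $U_m(g)$ is its average over the $k$-subsets of $m$ samples.

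\subsection{Source definitions}
The label $X$ takes values in a finite set $\set X$ with $|\set X|\ge2$. Its law is $\nu$, and $\nu_*=\min_x\nu(x)>0$. The feature $Y$ takes values in any standard Borel space and has law $\mu$. A \emph{source} is a law $P$ of $Z=(X,Y)$ with these marginals. We put $P_0=\nu\times\mu$ and abbreviate $\|\cdot\|_{P_0}$ to $\|\cdot\|_0$.

For $0<\eta<1$, let $\set P_\eta$ be the set of sources such that
\begin{equation}\label{eq:noise}
P(X=x\mid Y)\ge\eta\,\nu(x)\quad\text{almost surely, for all }x\in\set X .
\end{equation}
Equivalently, $P=\eta P_0+(1-\eta)P'$ for some source $P'$. This covers, for example, logistic regression with a bounded predictor and classification with random label noise.

The maximal correlation of $P$ is the supremum of $\mathrm{Cov}_P(g(X),g'(Y))$ over functions of variance at most one. It is at most $1-\eta$ on $\set P_\eta$. For $0\le\rho\le1-\eta$, let $\set P_{\eta,\rho}$ consist of the sources in $\set P_\eta$ with maximal correlation at most $\rho$. Thus $\set P_{\eta,1-\eta}=\set P_\eta$.

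The marginals are known to all parties, and $P$ is unknown. If the marginals vary in a model, our converses apply to each submodel on which they are fixed. Some restriction of this kind is necessary, since $|\set X|\log(n+1)$ bits describe the histogram of all $n$ labels.

\subsection{Learning tasks}
A task consists of a set $\set Q$ of sources and an arbitrary target $\theta:\set Q\to\HH$. In regression, $\set X\subset[-1,1]$, $\HH=L^2(\mu)$, and $\theta(P)$ is the function $f(y)=\E_P[X\mid Y=y]$. The generalization error of a predictor $\hat f$ then exceeds the minimum expected loss by exactly $\|\hat f-\theta(P)\|^2$. Real-valued targets describe the estimation of functionals. Targets in $\{0,1\}$ describe tests between composite hypotheses.

\subsection{Coding scheme}
\begin{definition}
For integers $n,B\ge1$, an $(n,B)$ code consists of a message $M=e_n(\vec X)\in[2^B]$ and an output $\Psi=\psi(M,\vec Y)\in\HH$, where the pairs $(X_i,Y_i)$ are independent with law $P$. Both maps may depend on a shared random seed that is independent of the data.
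\end{definition}

\begin{definition}
A statistic $T=T(Z_1,\dots,Z_m)$ of $m$ uncompressed samples $\delta$-dominates $\Psi$ on a set of sources if, for every $P$ in this set and every $\theta\in\HH$,
\begin{equation}\label{eq:dom}
\|\E_PT-\E_P\Psi\|\le\delta\quad\text{and}\quad\|T-\theta\|_P\le\|\Psi-\theta\|_P+\delta .
\end{equation}
\end{definition}

\begin{definition}
For a given task, $\set E_{n,B}$ is the infimum of $\sup_{P\in\set Q}\|\Psi-\theta(P)\|_P$ over $(n,B)$ codes. The bit complexity $B^\star(r)$ is the least $B$ for which some code, of any blocklength, satisfies
\[
\sup_{P\in\set Q}\mathbb P_P\big[\|\Psi-\theta(P)\|>r\big]\le0.1 .
\]
The error $\set E_m$ and the sample complexity $m^\star(r)\ge1$ are defined in the same way for randomized estimators that use $m$ uncompressed samples.
\end{definition}

For regression, these two criteria correspond to the expected generalization error and to the excess loss probability considered in~\cite{wei}.

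\section{Non-asymptotic bound on the rate-loss function}
\label{sec:main}

\subsection{Comparison of codes with samples}

\begin{theorem}\label{thm:main}
Let $0<\eta<1$, $0\le\rho\le1-\eta$ and $t>0$, and put
\[
m_0=\frac{12\,(B+t)}{\nu_*^2\,\eta^2\,(1-\rho)} .
\]
For every $(n,B)$ code with $\|\Psi\|\le1$ and every integer $m\ge m_0$, there is a statistic $T$ of $m$ samples that $2^{-t}$-dominates $\Psi$ on $\set P_{\eta,\rho}$. More precisely, for all $P\in\set P_{\eta,\rho}$ and $\theta\in\HH$,
\begin{equation}\label{eq:main}
\|T-\theta\|_P\le\Big(\|\E_P\Psi-\theta\|^2+\frac{m_0}{m}\Var_P\Psi\Big)^{1/2}+2^{-t}.
\end{equation}
\end{theorem}

The statistic depends on the code and on the marginals, but not on $P$ or $\theta$. The theorem therefore compares Bayes risks and local risks as well as minimax risks. The statistic does not reproduce the distribution of $\Psi$. Section~\ref{sec:limits} shows that this is impossible in general, even for $B=1$.

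\subsection{Proof of Theorem~\ref{thm:main}: construction of the statistic}

The map $P\mapsto\E_P\Psi$ is a polynomial of degree at most $n$. We expand it at $P_0$, truncate it, and estimate the truncation without bias. The variance of this estimate is controlled by the expansion of the same polynomial at $P$.

For a deterministic encoder, let $\one_u$ be the indicator of $\{\vec x:e_n(\vec x)=u\}$ and let $\alpha_u$ be its mean under $\nu^n$. Unused messages are discarded. Define
\begin{equation}\label{eq:W}
W_k=\max_{e_n}\ \sum_u\frac1{\alpha_u}\sum_{|S|=k}\|(\one_u)_S\|_0^2 ,
\end{equation}
where the maximum is over encoders of length $n$ with at most $2^B$ messages.

Let $\Pi$ be the orthogonal projection of $L^2(P_0)$ onto the functions that have mean zero in $x$ for each $y$, and in $y$ for each $x$. Since $P$ and $P_0$ have the same marginals, the bounded function $\zeta=dP/dP_0-1$ satisfies $\Pi\zeta=\zeta$. For $S\subset[n]$ and a source $Q$, let $\Psi_S^Q$ be obtained from $\Psi$ by integrating each pair outside $S$ against $Q$, applying $\Pi$ to each pair in $S$, and averaging over the seed. We regard it as a function of $|S|$ arguments, and set
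\[
c_k=\Sym\sum_{|S|=k}\Psi_S^{P_0},\qquad d_k=\Sym\sum_{|S|=k}\Psi_S^{P}.
\]
These functions vanish for $k>n$, and $d_0=\E_P\Psi$. The functions $c_k$ do not depend on $P$. For an integer $1\le D\le m$, our statistic is
\begin{equation}\label{eq:T}
T=\sum_{j=0}^DU_m(c_j).
\end{equation}
For $k\le j$, let $c_{j,k}$ be obtained by integrating the last $j-k$ arguments of $c_j$ against $P$. In the next three statements, $\|\Psi\|\le1$ and $P\in\set P_{\eta,\rho}$.

\begin{lemma}\label{lem:product}
We have $d_k=\sum_{j\ge k}\binom jkc_{j,k}$. Moreover, there are numbers $b_j,v_j\ge0$, not depending on $P$, such that
\[
\|c_{j,k}\|_0\le\rho^{j-k}b_j,\qquad b_j^2\le W_jv_j,\qquad\sum_{j\ge0}b_j\le2^{B/2},\qquad\sum_{j\ge1}v_j\le\Var_{P_0}\Psi\le1 .
\]
\end{lemma}

\begin{IEEEproof}
It suffices to treat deterministic codes. The general case follows by averaging $b_j$ and $v_j$ over the seed and using Jensen's inequality.

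For $S\subset V\subset[n]$, let $\Psi_{V,S}$ be obtained from $\Psi_V^{P_0}$ by integrating the pairs in $V\setminus S$ against $\zeta\,dP_0$. Integration against $P$ gives the same function, because $\Psi_V^{P_0}$ is centered under $P_0$ in each argument. Expanding $\prod_{i\notin S}(1+\zeta(z_i))$ and using $\Pi\zeta=\zeta$ gives $\Psi_S^P=\sum_{V\supset S}\Psi_{V,S}$. In the symmetrization that defines $c_j$, each $k$-subset of $V$ occupies the first $k$ arguments equally often. Hence
\begin{equation}\label{eq:cjk}
\binom jkc_{j,k}=\Sym\sum_{|V|=j}\ \sum_{S\subset V,\,|S|=k}\Psi_{V,S},
\end{equation}
and summing over $j$ proves the identity.

Write $\Psi=\sum_u\one_u(\vec x)\psi_u(\vec y)$. Since $P_0$ is a product measure, $\Psi_V^{P_0}=\sum_u(\one_u)_V(\psi_u)_V$. The kernel $\zeta$ defines an operator from $L^2(\nu)$ to $L^2(\mu)$ of norm at most $\rho$, so its $\ell$th tensor power has norm at most $\rho^\ell$. Apply this with the pairs in $S$ fixed, testing against unit vectors of $\HH$, and then integrate over those pairs. This gives
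\[
\|\Psi_{V,S}\|_0\le\rho^{|V|-|S|}\sum_u\|(\one_u)_V\|_0\,\|(\psi_u)_V\|_0 .
\]
By \eqref{eq:cjk}, the first bound holds with
\[
b_j=\sum_u\sum_{|V|=j}\|(\one_u)_V\|_0\|(\psi_u)_V\|_0 .
\]
Put $v_j=\sum_u\alpha_u\sum_{|V|=j}\|(\psi_u)_V\|_0^2$. The Cauchy--Schwarz inequality gives $b_j^2\le W_jv_j$, and also $\sum_jb_j\le\sum_u\sqrt{\alpha_u}\,\|\psi_u\|_0\le2^{B/2}$. Finally, $\sum_{j\ge1}v_j=\E\Var_{P_0}(\Psi\mid M)\le\Var_{P_0}\Psi$.
\end{IEEEproof}

The next lemma transfers the bound on $c_k$ to the unknown source.

\begin{lemma}\label{lem:local}
There are $\bar v_k\ge0$ with $\sum_{k\ge1}\bar v_k\le\Var_P\Psi$ and $\|d_k\|_0^2\le\eta^{-2k}W_k\bar v_k$ for all $k\ge1$.
\end{lemma}

\begin{IEEEproof}
Write $P=\eta P_0+(1-\eta)P'$. Let $J\subset[n]$ contain each index independently with probability $\eta$. Draw the pairs in $J$ from $P_0$ and the others from $P'$, so that the data have law $P^n$. Let $\omega$ consist of $J$, the pairs outside $J$, and the seed.

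Fixing $\omega$ yields a deterministic $(n,B)$ code $\Psi^\omega$ that ignores its inputs outside $J$. Its law under $P_0$ is the conditional law of $\Psi$ given $\omega$. Let $c_k^\omega$ and $v_k^\omega$ be the corresponding quantities of Lemma~\ref{lem:product}.

The component $(\Psi^\omega)_S^{P_0}$ vanishes unless $S\subset J$. This event has probability $\eta^{|S|}$, and given it the pairs outside $S$ are still independent with law $P$. Therefore $\E_\omega(\Psi^\omega)_S^{P_0}=\eta^{|S|}\Psi_S^P$, which gives
\[
d_k=\eta^{-k}\,\E_\omega c_k^\omega .
\]
Lemma~\ref{lem:product} with $j=k$ shows that $\|c_k^\omega\|_0^2\le W_kv_k^\omega$. The claim follows with $\bar v_k=\E_\omega v_k^\omega$, because $\sum_{k\ge1}\bar v_k\le\E\Var(\Psi\mid\omega)\le\Var_P\Psi$.
\end{IEEEproof}

Let $\Gamma=1$ if $X$ is uniform on two values, and $\Gamma=1/\nu_*$ otherwise. Every $g$ in the range of $\Pi^{\otimes k}$ satisfies
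\begin{equation}\label{eq:Gamma}
\|g\|_P^2\le\Gamma^k\|g\|_0^2 .
\end{equation}
In general this follows from $dP/dP_0\le1/\nu_*$. For uniform labels in $\{\pm1\}$, such a $g$ equals $x_1\cdots x_k$ times a function of the features, so its two norms coincide. Put $w_k=\Gamma^{k/2}\binom mk^{-1/2}$.

\begin{proposition}\label{prop:master}
Define
\begin{equation}\label{eq:lamdel}
\lambda=\max_{1\le k\le D}\eta^{-2k}W_kw_k^2,\qquad
\delta=\sum_{j>D}b_j\sum_{k=0}^D\binom jk\rho^{j-k}w_k .
\end{equation}
The statistic \eqref{eq:T} satisfies $\|\E_PT-\E_P\Psi\|\le\delta$ and, for all $\theta\in\HH$,
\[
\|T-\theta\|_P\le\big(\|\E_P\Psi-\theta\|^2+\lambda\Var_P\Psi\big)^{1/2}+\delta .
\]
\end{proposition}

\begin{IEEEproof}
Let $\pi_k$ center a function under $P$ in each of its $k$ arguments. Hoeffding's decomposition~\cite[Sec.~1.6]{lee}, applied to each coordinate in $\HH$, states that
\[
U_m(c_j)=\sum_{k=0}^j\binom jkU_m(\pi_kc_{j,k}).
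\]
Terms of different orders $k$ are orthogonal under $P$, and $\|U_m(\pi_kg)\|_P^2=\binom mk^{-1}\|\pi_kg\|_P^2$. By \eqref{eq:Gamma}, this is at most $w_k^2\|g\|_0^2$ for all the kernels that occur here.

Put $\bar d_k=\sum_{j>D}\binom jkc_{j,k}$. The identity in Lemma~\ref{lem:product} gives $T=T'-T''$, where
\[
T'=\E_P\Psi+\sum_{k=1}^DU_m(\pi_kd_k),\qquad T''=\sum_{k=0}^DU_m(\pi_k\bar d_k).
\]
We have $\E_PT'=\E_P\Psi$. Orthogonality and Lemma~\ref{lem:local} give $\Var_PT'\le\sum_{k=1}^Dw_k^2\|d_k\|_0^2\le\lambda\Var_P\Psi$. Lemma~\ref{lem:product} gives $\|T''\|_P\le\sum_{k=0}^Dw_k\|\bar d_k\|_0\le\delta$. The triangle inequality completes the proof.
\end{IEEEproof}

It remains to bound $W_k$ independently of $n$. This is a form of the standard level-$k$ inequality.

\begin{lemma}\label{lem:level}
For $k\ge1$, we have $W_k\le\big(4(B+k)/(k\nu_*)\big)^k$.
\end{lemma}

\begin{IEEEproof}
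By hypercontractivity~\cite[Thm.~10.21]{odonnell}, a real function $g=\sum_{|S|\le k}g_S$ on $(\set X^n,\nu^n)$ satisfies $\|g\|_{L^p}\le(p/\nu_*)^{k/2}\|g\|_{L^2}$ for $p>2$. Take $g=\sum_{|S|=k}(\one_u)_S$. H\"older's inequality gives $\|g\|_{L^2}^2=\E[\one_ug]\le\alpha_u^{1-1/p}\|g\|_{L^p}$, so that $\|g\|_{L^2}^2\le\alpha_u^{2-2/p}(p/\nu_*)^k$. By concavity, $\sum_u\alpha_u^{1-2/p}\le2^{2B/p}$. Thus $W_k\le2^{2B/p}(p/\nu_*)^k$, and we choose $p=2(B+k)/k$.
\end{IEEEproof}

We now take $D=\lfloor2(B+t)/(1-\rho)\rfloor$, so that $D\le m$ and $B+D\le3(B+t)/(1-\rho)$. Since $\binom mk\ge(m/k)^k$, Lemma~\ref{lem:level} gives
\[
\lambda\le\max_{1\le k\le D}\Big(\frac{4(B+k)}{\nu_*^2\eta^2m}\Big)^k\le\frac{m_0}m .
\]
For $k\le D$ we also have $w_k\le z^k$, where $z=\sqrt{D/(\nu_*m)}\le\eta/2\le(1-\rho)/2$. Consequently
\[
\delta\le\sum_{j>D}b_j(\rho+z)^j\le2^{B/2}\ee^{-(1-\rho)(D+1)/2}\le2^{B/2}\ee^{-B-t}\le2^{-t}.
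\]
Theorem~\ref{thm:main} now follows from Proposition~\ref{prop:master}.\hfill$\blacksquare$

\smallskip
The marginals enter $T$ only through integrals. Given the $m$ samples, $T$ is the expectation, over the seed and an independent draw from $P_0^n$, of a fixed linear combination of values of $\Psi$. The absolute values of the coefficients sum to at most $\sum_j4^j\binom nj=5^n$. Averaging $N$ such draws approximates $T$ with root mean squared error at most $5^n/\sqrt N$. Knowledge of $\nu$ and $\mu$ can thus be replaced by a large enough supply of unpaired labels and features.

\subsection{Rate-loss regions}

\begin{corollary}\label{cor:rateloss}
Consider any task $(\set Q,\theta)$ whose sources have the known marginals $\nu,\mu$, and let $r>0$.
\begin{enumerate}
\item[(a)] If $\set Q\subset\set P_\eta$ and $\|\theta(P)\|\le1$ on $\set Q$, then
\[
\set E_m-2^{-B}\le\set E_{n,B}\le\set E_{m'},\qquad m=\Big\lceil\frac{24B}{\nu_*^2\eta^3}\Big\rceil,\quad m'=\min\Big\{n,\Big\lfloor\frac B{\log|\set X|}\Big\rfloor\Big\}.
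\]
\item[(b)] If $\set Q\subset\set P_\eta$, then for an absolute constant $c>0$,
\[
c\,\nu_*^2\eta^3\,m^\star(7r)\le B^\star(r)\le\lceil\log|\set X|\rceil\,m^\star(r).
\]
\item[(c)] If we assume only that all sources in $\set Q$ have maximal correlation at most $\rho<1$, then $m^\star(7r)\le C\,B^\star(r)^3$, where $C$ depends only on $\nu_*$ and $\rho$.
\end{enumerate}
\end{corollary}

Parts (b) and (c) allow unbounded targets. For a test, all radii below $1/2$ define the same problem, so (b) shows that its bit complexity and its sample complexity have the same order. Part (c) allows labels that are deterministic on part of the feature space. Its proof needs the following lemma.

\begin{lemma}\label{lem:smooth}
Let $P$ have maximal correlation at most $\rho<1$, and put $\Lambda=2B/(\nu_*(1-\rho^2))$. For any $(n,B)$ code, the laws of $\Psi$ under $P$ and under $P^\eta=(1-\eta)P+\eta P_0$ are within $\sqrt{2\eta\Lambda}$ in total variation.
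\end{lemma}

\begin{IEEEproof}
We condition on the seed and use nats. Let $V_i=(M,(Y_j)_{j\ne i})$. Under $P$, let $1+a_i$ be the density of $X_i$ given $V_i$ with respect to $\nu$. Since $V_i-X_i-Y_i$ is a Markov chain, the density of $Y_i$ given $V_i$ with respect to $\mu$ is $1+\bar a_i$, where $\bar a_i(y)=\sum_xP(x\mid y)a_i(x)$. Both densities lie in $[0,1/\nu_*]$, where $s\ln s$ is $\nu_*$-strongly convex. Hence
\[
I(X_i;M\mid\vec Y)=I(X_i;V_i)-I(Y_i;V_i)\ge\frac{\nu_*}2\,\E\big[\|a_i\|_0^2-\|\bar a_i\|_0^2\big]\ge\frac{\nu_*(1-\rho^2)}2\,\E\|a_i\|_0^2 .
\]
The labels are independent given $\vec Y$, so the left sides sum to at most $I(\vec X;M\mid\vec Y)\le B$. Thus $\sum_i\E\|\bar a_i\|_0^2\le\Lambda$.

Let $L_u$ be the density of $\vec Y$ given $M=u$ with respect to $\mu^n$, and let $\Var_i$ denote variance in $y_i$ under $\mu$. The inequality $|\sqrt{1+\bar a_i}-1|\le|\bar a_i|$ gives
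\[
\sum_u\alpha_u\sum_S|S|\,\|(\sqrt{L_u})_S\|_0^2=\sum_u\alpha_u\sum_i\int\Var_i\sqrt{L_u}\,d\mu^n\le\Lambda .
\]
Under $P^\eta$, the law of $M$ is unchanged and $L_u$ becomes $\set NL_u$, where $\set N$ resamples each feature with probability $\eta$. This operator multiplies the component $S$ by $(1-\eta)^{|S|}\ge1-\eta|S|$. By Jensen's inequality,
\[
\sum_u\alpha_u\int\sqrt{L_u}\sqrt{\set NL_u}\,d\mu^n\ge\sum_u\alpha_u\int\sqrt{L_u}\;\set N\sqrt{L_u}\,d\mu^n\ge1-\eta\Lambda .
\]
The left side is the Bhattacharyya coefficient $A$ of the two laws of $(M,\vec Y)$, and their total variation distance is at most $\sqrt{2(1-A)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rateloss}]
The upper bounds in (a) and (b) are obtained by sending raw labels. For the lower bound in (a), project $\Psi$ onto the unit ball and apply Theorem~\ref{thm:main} with $t=B$.

For (b), take a code with $B=B^\star(r)$. The Gaussian kernel is positive definite, so there is a continuous map $\Phi$ from $\HH$ to the unit sphere of a separable Hilbert space with
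\[
\|\Phi(a)-\Phi(a')\|^2=2-2\exp\big(-\|a-a'\|^2/(200r^2)\big).
\]
The distance $\|\Phi(a)-\Phi(a')\|$ is at most $\sqrt2$, and at most $0.1$ if $\|a-a'\|\le r$. Hence
\[
\|\E_P\Phi(\Psi)-\Phi(\theta(P))\|\le0.1+0.1\sqrt2<0.242 .
\]
Apply Theorem~\ref{thm:main} to $\Phi(\Psi)$ with $t=8$ and $m=\lceil2^{16}m_0\rceil$. Then \eqref{eq:main} gives $\|T-\E_P\Phi(\Psi)\|_P\le0.01$. By Chebyshev's inequality, with probability at least $0.9$ we have $\|T-\E_P\Phi(\Psi)\|\le0.032$, and therefore $\|T-\Phi(\theta(P))\|<0.3$.

Output the first point $a$ of a fixed dense sequence in $\HH$ with $\|T-\Phi(a)\|<0.3$, or $0$ if there is none. On the above event such a point exists, and $\|\Phi(a)-\Phi(\theta(P))\|<0.6$. This implies $\|a-\theta(P)\|^2<40r^2$. Thus $m^\star(7r)\le m=O(B/(\nu_*^2\eta^3))$.

For (c), put $\eta=1/(2\cdot10^4\Lambda)\le1-\rho$. Samples from $P^\eta\in\set P_{\eta,\rho}$ are obtained from samples from $P$ by resampling each feature from $\mu$ with probability $\eta$. Apply the preceding estimator to them. By Lemma~\ref{lem:smooth}, the mean of $\Phi(\Psi)$ moves by at most $0.02$. Since $0.242+0.02+0.032<0.3$, the same argument applies, now with $m_0=O(B^3)$.
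\end{IEEEproof}

\subsection{Comparison in mutual information}

One channel is less noisy than another if its output carries at least as much information about every variable correlated with the input~\cite{km}. Here the input is the source $P$ itself.

\begin{corollary}\label{cor:lessnoisy}
Let $t>0$ and $m\ge24(B+t+4)/(\nu_*^2\eta^3)$. Let $(\Theta,P)$ be any random pair with $P\in\set P_\eta$, and given this pair let the data be drawn from $P$. Then every $(n,B)$ code satisfies
\[
I(\Theta;M,\vec Y,\mathrm{seed})\le I(\Theta;Z_1,\dots,Z_m)+2^{-t}.
\]
\end{corollary}

\begin{IEEEproof}
We make quantitative the link between the less noisy order and $\chi^2$-divergence~\cite{mp}, working in nats. Let $q_\vartheta$ be the density of $(M,\vec Y,\mathrm{seed})$ given $\Theta=\vartheta$, with respect to the product of counting measure, $\mu^n$ and the law of the seed. This measure has mass $2^B$, and $q_\vartheta\le1$. Put $q=\E q_\Theta$ and $q^{(s)}=(1-s)q+sq_\vartheta$. Taylor's formula gives $\KL(q_\vartheta\|q)=\int_0^1(1-s)F_\vartheta(s)\,ds$, where
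\[
F_\vartheta(s)=\int\frac{(q_\vartheta-q)^2}{q^{(s)}}=\max_g\Big\{2\int g\,(q_\vartheta-q)-\int g^2q^{(s)}\Big\}.
\]
Let $F'_\vartheta$ be the same quantity for the $m$ samples.

The maximizer $g=(q_\vartheta-q)/q^{(s)}$ is bounded by $A_s=1/\min\{s,1-s\}\ge2$. By Theorem~\ref{thm:main}, some $T$ $\delta$-dominates $g/A_s$, with $\delta=2^{-B-2t-8}$. Under each $P$, the mean of $A_sT$ is within $A_s\delta$ of that of $g$, and its second moment exceeds that of $g$ by at most $3A_s^2\delta$. Both bounds are preserved by mixing over $P$. Hence $F_\vartheta(s)\le F'_\vartheta(s)+5A_s^2\delta$.

We use this bound on $[s_0,1-s_0]$, where $s_0=\sqrt{2^{-B}\delta}$. Outside this interval we use $\E[(1-s)F_\Theta(s)]\le\E\int q_\Theta^2/q\le2^B$. The difference of the two mutual informations is thus at most $5\delta/s_0+2^{B+1}s_0=7\cdot2^{-t-4}$ nats, which is less than $2^{-t}$ bits.
\end{IEEEproof}

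\section{Asymptotic bound at a fixed rate}
\label{sec:rate}

\subsection{The exact constant for weak dependence}

In this section $X$ is uniform on $\{\pm1\}$ and $B\le nR$, with $0<R<1$. Let $\Delta(R)\in(0,1/2)$ solve $h(\Delta)=1-R$, and put
\[
\tau(R)=(1-2\Delta(R))^2 .
\]
The set $\set P_{1-\rho}$ now consists of the sources with $|\E[X\mid Y]|\le\rho$.

\begin{theorem}\label{thm:rate}
For every $\gamma>\tau(R)$ there are $\rho,c>0$ and $n_0$, depending only on $R$ and $\gamma$, with the following property. For every $\mu$, every $n\ge n_0$ and every $(n,B)$ code with $B\le nR$ and $\|\Psi\|\le1$, some statistic of $\lceil\gamma n\rceil$ samples $2^{-cn}$-dominates $\Psi$ on $\set P_{1-\rho}$. For $0<\gamma<\tau(R)$, no such $\rho,c,n_0$ exist.
\end{theorem}

The bound $\rho$ on the dependence does not shrink with $n$. As $R\to0$, the ratio $\tau(R)/R$ tends to $2\ln2$ samples per bit, which is the constant found in~\cite{hlps} for estimating one correlation. The second assertion is proved with an ordinary rate-distortion code. In the sense of the theorem, then, no task-specific code is worth more samples than a code built for reconstruction.

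\subsection{Proof of Theorem~\ref{thm:rate}}

We need a sharper form of Lemma~\ref{lem:level}. Related estimates in terms of Krawtchouk polynomials appear in~\cite{ks}, and we give a direct proof of the form used here.

\begin{lemma}\label{lem:sharp}
For each $\sigma\in(\tau(R),1)$ there is $a>0$ such that $W_k\le\binom nk\sigma^k$ for all large $n$ and all $1\le k\le an$.
\end{lemma}

\begin{IEEEproof}
Fix an encoder. Let $\vec X,\vec X'$ be conditionally independent copies of the labels given $M$, and put $s=\frac1n\sum_iX_iX_i'$. The sum in \eqref{eq:W} equals $\binom nk\E\kappa_k$, where $\kappa_k\in[-1,1]$ is the average of $\prod_{i\in S}X_iX_i'$ over $|S|=k$. We have $\kappa_0=1$, $\kappa_1=s$ and $ns\kappa_k=(n-k)\kappa_{k+1}+k\kappa_{k-1}$. By induction, for $0<a<1$,
\begin{equation}\label{eq:kraw}
|\kappa_k|\le\Big(\frac{|s|+\sqrt a}{1-a}\Big)^k\qquad\text{for }k\le an .
\end{equation}
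Choose $\tau(R)<s_0<\sigma_0<\sigma$. We claim that
\begin{equation}\label{eq:overlap}
\mathbb P[|s|\ge s_0]\le3\cdot2^{-\epsilon n},
\end{equation}
where $\epsilon>0$ is so small that $R+3\epsilon/2<1$ and $\tau(R+3\epsilon/2)+\sqrt{2\epsilon}<s_0$.

Messages with $\alpha_u<2^{-n(R+\epsilon)}$ have total probability at most $2^{-\epsilon n}$. Fix any other message, and let $Q_0$ be the conditional law of $(\vec X,\vec X')$. Suppose that $Q_0[s\ge s_0]\ge2^{-\epsilon n}$, and let $Q$ be $Q_0$ conditioned on this event. Then $\KL(Q\|Q_0)\le\epsilon n$, and the divergence of $Q$ from the uniform law is at most $n(2R+3\epsilon)$.

Under $Q$, let $\xi_i,\xi_i'$ be the means of $X_i,X_i'$ given the past $H_i=(X_j,X_j')_{j<i}$. Under $Q_0$ these two labels are independent given $H_i$, so the chain rule gives $\sum_iI_Q(X_i;X_i'\mid H_i)\le\epsilon n$. By the inequalities of Pinsker and Jensen,
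\[
s_0\le\E_Qs\le v+\sqrt{2\epsilon},\qquad v=\frac1{2n}\sum_i\E_Q[\xi_i^2+\xi_i'^2].
\]
The inverse of $\tau$ is
\[
\varphi(x)=1-h\Big(\frac{1-\sqrt x}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{x^j}{2j(2j-1)},
\]
which is convex and increasing. The chain rule and subadditivity of entropy give
\[
n(2R+3\epsilon)\ge\sum_i\E_Q[\varphi(\xi_i^2)+\varphi(\xi_i'^2)]\ge2n\varphi(v).
\]
Hence $v\le\tau(R+3\epsilon/2)$, which contradicts the choice of $\epsilon$. The event $s\le-s_0$ is treated in the same way, and \eqref{eq:overlap} follows.

Finally, take $a$ so small that $(s_0+\sqrt a)/(1-a)\le\sigma_0$ and $(\sigma-\sigma_0)^a>2^{-\epsilon}$. For large $n$ and $1\le k\le an$, \eqref{eq:kraw} and \eqref{eq:overlap} give $\E\kappa_k\le\sigma_0^k+(\sigma-\sigma_0)^k\le\sigma^k$.
\end{IEEEproof}

Let $\gamma>\tau(R)$ and $m=\lceil\gamma n\rceil$. Choose $\tau(R)<\sigma<\min\{\gamma,1\}$, and take $a<\gamma-\sigma$ as in Lemma~\ref{lem:sharp}. Put $q=\sqrt{\sigma/(\gamma-a)}<1$. We apply Proposition~\ref{prop:master} with $\Gamma=1$, $\eta=1-\rho$ and $D=\lfloor an/2\rfloor$. For $1\le k\le2D$,
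\[
W_kw_k^2\le\sigma^k\binom nk\Big/\binom mk\le\Big(\frac{\sigma n}{m-k}\Big)^k\le q^{2k}.
\]
Thus $\lambda\le1$ whenever $\rho\le1-q$.

To bound $\delta$, first let $D<j\le2D$. Then $b_jw_j\le q^j$. Since $j!/k!\ge(j/\ee)^{j-k}$, we also have $w_k/w_j\le(\ee m/D)^{(j-k)/2}$ for $k\le j$. The $j$th term in \eqref{eq:lamdel} is therefore at most $q^j(1+\rho\sqrt{\ee m/D})^j$. The ratio $m/D$ is bounded, so for small $\rho$ this is at most $q_1^j$ with a fixed $q_1<1$.

For $j>2D$, we use $w_k\le1$ and $j-k\ge j/2$. If $\rho\le1/4$, the inner sum in \eqref{eq:lamdel} is at most $(2\sqrt\rho)^j\le(4\rho)^D$. Altogether,
\[
\delta\le\frac{q_1^D}{1-q_1}+2^{n/2}(4\rho)^D .
\]
This decays exponentially in $n$ for a small enough fixed $\rho$, which proves the first assertion.

For the second assertion, let $Y$ be uniform on $\{\pm1\}$ and let $P_\beta$ be the source with $\E[XY]=\beta$. By the rate-distortion theorem, there are encoders with $B\le nR$ and reproductions $\hat{\vec X}(M)\in\{\pm1\}^n$ such that $s_n=\frac1n\E\sum_i\hat X_iX_i\to\sqrt{\tau(R)}$. The output $\Psi=\frac1n\sum_i\hat X_iY_i$ has mean $\beta s_n$ under $P_\beta$, and $\|\Psi\|_0^2=1/n$.

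Suppose that a statistic $T$ of $m=\lceil\gamma n\rceil$ samples $\delta$-dominates $\Psi$ on $\set P_{1-\rho}$, with $\delta=2^{-cn}$. Take $\beta=1/n$, which is at most $\rho$ for large $n$. The Cauchy--Schwarz inequality gives
\[
(\beta s_n-2\delta)^2\le\|T\|_0^2\;\chi^2(P_\beta^m\|P_0^m)\le(n^{-1/2}+\delta)^2\big((1+\beta^2)^m-1\big).
\]
Multiplying by $n^2$ and letting $n\to\infty$ yields $\tau(R)\le\gamma$.\hfill$\blacksquare$

\section{Examples}
\label{sec:examples}

\subsection{Relevance of a feature}
\label{sec:relevance}

Let $Y=(J,S)$ be uniform on $[K]\times\{\pm1\}$, and let $X\in\{\pm1\}$ satisfy
\begin{equation}\label{eq:family}
\E[X\mid Y]=S\,\xi_J,\qquad\xi\in[-1/2,1/2]^K .
\end{equation}
The label is uniform, and all these sources belong to $\set P_{1/2}$. Corollary~\ref{cor:rateloss}(b) reduces the next statement to classical arguments, which we take from~\cite{paninski} and~\cite{lns}.

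\begin{proposition}\label{prop:relevance}
In the model \eqref{eq:family}, for $0<\varepsilon\le1/2$, testing $\xi=0$ against $\frac1K\sum_j\xi_j^2\ge\varepsilon^2$ has bit complexity of order $\sqrt K/\varepsilon^2$. For every integer $d\ge1$ there is $r>0$ such that estimating the Bayes error within $r$ requires $\Omega(K^{d/(d+1)})$ bits as $K\to\infty$.
\end{proposition}

\begin{IEEEproof}
If the $\xi_j$ are independent and uniform on $\{\pm\varepsilon\}$, the law of $m$ samples has $\chi^2$-divergence at most $\exp(m^2\varepsilon^4/(2K))-1$ from $P_0^m$. Conversely, put $v=\frac1K\sum_j\xi_j^2$. The U-statistic with kernel $K\,XSX'S'\one\{J=J'\}$ has mean $v$ and variance at most $4v/m+K/\binom m2$. The sample complexity of the test is therefore of order $\sqrt K/\varepsilon^2$.

The Bayes error equals $\frac12-\frac1{2K}\sum_j|\xi_j|$. The absolute value is not a polynomial on $[-1/2,1/2]$. By the Hahn--Banach theorem, there are two laws on this interval with the same first $d$ moments and different absolute means. Draw the $\xi_j$ independently from one or the other. The Bayes error concentrates at two different values, so for small $r$ an estimator of accuracy $7r$ distinguishes the two priors. Given the features, the labels have the same law under both priors unless some value of $J$ occurs more than $d$ times. That event has probability at most $m^{d+1}/K^d$. Hence $m^\star(7r)=\Omega(K^{d/(d+1)})$.
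\end{IEEEproof}

\subsection{Limits of the comparison}
\label{sec:limits}

\emph{Feedback.} Suppose that the decoder may speak first in the model \eqref{eq:family}, and fix $r$. It chooses a constant number of values of $J$ at random, and requests a constant number of labels at each. This estimates the Bayes error within $r$, using $n=O(K)$ and $O(\log K)$ bits in total. By Proposition~\ref{prop:relevance}, our results do not extend to two-way communication.

\emph{Noiseless labels.} Let $Y$ be uniform on a cycle of length $2K$, and let $X$ indicate an unknown arc of length $K$. Adjacent arcs disagree with probability $1/K$, so identifying the arc takes $\Omega(K)$ samples. For large $n$, the $2K$ candidate label sequences are distinct with high probability. A random hash of $\log K+O(1)$ bits then identifies the arc. The gain can thus be exponential when the maximal correlation is one.

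\emph{Simulation in distribution.} In \eqref{eq:family}, let the $\xi_j$ be independent and uniform on $\{\pm1/2\}$. The aim is to output $w\in\{\pm1\}^K$ with $\sum_jw_j\xi_j>0$. With $m=o(\sqrt K)$ samples, all but $m$ signs remain uniform, so the success probability is at most $1/2+o(1)$.

Now send the single bit $M=\mathrm{sign}\sum_iX_i$, and output $w_j=M\,\mathrm{sign}\,G_j$, where $G_j=\sum_{i:J_i=j}S_i$. Let $n\to\infty$ and then $K\to\infty$. By the central limit theorem, $n^{-1/2}\sum_iX_i$ and $2K^{-1/2}\sum_j\xi_j\,\mathrm{sign}\,G_j$ become jointly standard normal with correlation $1/\sqrt{2\pi}$. The success probability tends to $\frac12+\frac1\pi\arcsin(1/\sqrt{2\pi})>0.6$. The law of this one-bit code therefore cannot be approximated in total variation from $o(\sqrt K)$ samples, and domination cannot hold for every loss function.

\emph{Gaussian responses.} In the polynomial model of~\cite{wei}, block coding can gain much more than a constant. The code below selects an extreme response, an idea used in~\cite{hs}.

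\begin{proposition}
Let $Y$ be uniform on $[-1,1]$ and $X=f(Y)+N$, with $N$ standard normal and independent of $Y$. For $k\ge2$, the polynomials $f_\pm(y)=((1\pm y)/2)^{k-1}$ give the same marginals. Distinguishing them with error at most $0.1$ requires $\Omega(k)$ uncompressed samples, but is possible with $O(\log^2k)$ bits.
\end{proposition}

\begin{IEEEproof}
The marginals agree by symmetry. The divergence per sample is $\frac12\E(f_+-f_-)^2\le1/(2k-1)$ nats, which gives the lower bound.

Let $\mathsf Q$ be the standard normal tail function, $s=1+4\ln(80k)$ and $n=\lceil3/\mathsf Q(s)\rceil$. The encoder sends the first index $i$ with $X_i\ge s$, using $O(s^2)$ bits. Such an index exists with probability at least $1-\ee^{-3}$. The decoder outputs the sign of $Y_i$. We have $f_+(Y)\le1/2$ when $Y<0$, while $f_+(Y)\ge3/4$ with probability at least $1/(4k)$. Hence, under $f_+$,
\[
\mathbb P[Y<0\mid X\ge s]\le4k\,\frac{\mathsf Q(s-1/2)}{\mathsf Q(s-3/4)}\le4k\,\ee^{-(s-3/4)/4}\le\frac1{20}.
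\]
The case of $f_-$ is symmetric, and $\ee^{-3}+1/20<0.1$.
\end{IEEEproof}

\section{Conclusion}

For finite-alphabet labels with known marginals and noise satisfying \eqref{eq:noise}, a one-way message of $B$ bits is matched by $O(B)$ uncompressed samples in quadratic risk and in mutual information, up to exponentially small terms. Converses for regression, functional estimation and testing in this setting thus reduce to statistical lower bounds with no communication constraint. We have not determined the best dependence on $\eta$ and $\nu_*$, nor whether the cubic bound of Corollary~\ref{cor:rateloss}(c) can be made linear. The largest gain that block coding can achieve with Gaussian responses also remains open.

\end{document}
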